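# Global Convergence of Local SGD for Two-layer Periodic Networks of Exact Width under Data Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD is known to find the global minimum of a two-layer network without overparameterization when the network has a single hidden filter and all clients draw the same Gaussian data. Several hidden neurons and heterogeneous clients are usually regarded as two further obstacles. We show that heterogeneity can instead be what makes the problem solvable. The teacher has any fixed number $k$ of periodic neurons in arbitrary, pairwise separated directions. The student has *exactly* $k$ neurons. Each client holds as few as two samples from its own cluster, and the pooled input is standard Gaussian. We prove that local SGD, with random initial directions and no injected noise, recovers every teacher neuron in polynomial time. With homogeneous clients and the same pooled distribution, no polynomial-time algorithm learns even one such neuron, under a standard lattice assumption. The proof shows that *client drift* pulls each student neuron toward the teacher neurons that have not yet been learned. A *volume argument* then shows that the students escape all saddle points and arrive one at a time, so that no two of them take the same teacher neuron.

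## 1 Introduction

Local SGD, or federated averaging [14], trains neural networks on data spread over many clients. General nonconvex theory only shows that it approaches stationary points, and most global guarantees require very wide networks. Bao, Shehu and Liu [1] proved global convergence with neither overparameterization nor injected noise. Their network, taken from [11], has one hidden filter, and their clients are identically distributed.

Both restrictions matter. With several hidden neurons and no spare ones, each teacher neuron must be found by a different student neuron. For ReLU networks this already fails with orthonormal teachers, because of spurious local minima [20]. Heterogeneous clients cause the local models to drift apart, and this drift usually enters convergence bounds as an error [24, 17]. We ask:

**Can local SGD learn a network with several arbitrarily placed neurons, at exact width, from heterogeneous clients? Can the heterogeneity be the reason it succeeds?**

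We answer both questions affirmatively for periodic activations. The student and the teacher are

$$
f(x)=\sum_{j=1}^k a_j\,\phi_{w_j}(x),\qquad f^*(x)=\sum_{l=1}^k a_l^*\,\phi_{u_l}(x),\qquad \phi_w(x)=\sigma(\gamma\, w^\top x).
$$

Here $\sigma$ is $2\pi$-periodic, $\gamma$ is a frequency, and the $u_l\in\mathbb R^d$ are unit vectors. As in [1], the student uses weight normalization [21], $w_j=v_j/\|v_j\|$. The objective is

$$
L=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,\mathbf I)}\big[(f(x)-f^*(x))^2\big].
$$

For large $\gamma$, the gradient of $L$ carries almost no information about a teacher neuron until a student neuron is very close to it [22]. Our contributions are as follows.

1. We prove that local SGD reaches the global minimum, to any inverse-polynomial accuracy, for every teacher whose directions are pairwise separated (Theorem 2). The directions may be strongly correlated or linearly dependent, and the output weights may have either sign. All parameters are trained together with one constant learning rate. For fixed width and separation, the cost is polynomial in $d$.

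2. We identify a *self-assignment mechanism*. The local update of the second layer creates a potential with a peak at each unlearned teacher neuron, and the peak disappears once that neuron is learned. Away from the peaks, the flow of this potential expands volume in the teacher subspace. This rules out both trapping at saddle points and collisions between students (Theorem 1).

3. We show that local steps and heterogeneity are both responsible. Minibatch SGD on the same samples stays at its initialization (Proposition 1). With homogeneous clients, the problem is as hard as worst-case lattice problems for every algorithm (Corollary 1).

To our knowledge, Theorem 2 is the first polynomial-time global guarantee for an unmodified gradient method at exact width with arbitrary separated teacher directions, outside linear and quadratic activations. It does not cover ReLU. The degree of the polynomial is large and grows like $k^2$, and the client spread must be of order $\sqrt{\log d}/\gamma$.

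## 2 Related Work

**Federated Optimization.** Local SGD is compared with minibatch SGD under heterogeneity in [24, 17], where smaller heterogeneity gives better bounds. Benefits of local steps have been proved for logistic regression [10] and in a feature-learning model [2]. The second-order expansion of averaged local steps in Lemma 1 follows an idea of Nichol, Achiam and Schulman [15].

**Optimization Theory for Neural Networks.** Single-filter networks are treated in [11, 26, 1]. For several non-orthogonal neurons, known guarantees use tensor initialization [25] or a redesigned loss [13]. Panigrahy et al. [16] use harmonic potentials, special activations and neuron-by-neuron training. Our divergence bound is related to their use of Earnshaw's theorem. Ren et al. [19] show that SGD learns orthogonal neurons one after another with a mildly overparameterized student. Proving almost-global convergence from volume expansion is an idea due to Rantzer [18].

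Periodic neurons are hard for gradient methods on i.i.d. data [22, 3]. With label noise, they are hard for all efficient algorithms under lattice assumptions [4, 23].

**Federated Learning on Neural Networks.** Collins et al. show that clients with different *targets* let federated averaging learn a linear representation [6]. They also show that adapting task-specific heads lets a ReLU network find a relevant subspace [7]. The effect of head adaptation in Lemma 1 is analogous to theirs. Our clients share one target, and we recover its individual neurons.

Shifted or correlated examples are known to simplify learning [5, 8], and [12] gives a cryptographic separation for random-walk examples. Closest to our data model, Cornacchia, Mikulincer and Mossel [9] learn juntas from a random walk. They use a temporal-difference loss, layerwise training and a wider network, and they prove a lower bound for large-batch noisy SGD with pointwise losses. Our result uses the ordinary square loss and holds for arbitrarily many clients per round.

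## 3 Notations and Problem Setup

Let $U=\mathrm{span}(u_1,\dots,u_k)$, let $\mathbf P_U$ be the projection onto $U$, and let $\mathbf P_w^\perp=\mathbf I-ww^\top$. For a function of a unit vector $w$, $\nabla$ denotes the gradient on the sphere. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathcal N(0,\mathbf I))$.

**Assumption 1 (activation).** The function $\sigma(t)=\sum_{n\ne0}c_ne^{\mathrm int}$ is real and either even or odd. Moreover $\sum|c_n|^2=1$, $\sum n^2|c_n|<\infty$ and $c_1\neq0$.

Examples are $\sqrt2\cos$ and $\sqrt2\sin$. By parity, we may replace $u_l$ by $-u_l$, changing the sign of $a_l^*$ if $\sigma$ is odd. Recovery is understood up to this symmetry.

**Assumption 2 (teacher).** For some $\Delta\in(0,1]$ and $\kappa\ge1$, we have $1-(u_l^\top u_{l'})^2\ge\Delta^2$ for $l\ne l'$, and $1/\kappa\le|a_l^*|\le1$. Given the inputs, labels are drawn independently from one conditional law satisfying $\mathbb E[y\mid x]=f^*(x)$ and $|y|\le M$.

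**Assumption 3 (clients).** A client has a center $\mu\sim\mathcal N(0,(1-s^2)\mathbf I)$ and $I\ge2$ independent inputs from $\mathcal N(\mu,s^2\mathbf I)$.

The pooled input distribution is $\mathcal N(0,\mathbf I)$ for every $s$. The value $s=1$ gives homogeneous clients.

> **Algorithm 1: Local SGD**
>
> Set $a=0$ and $v_j=w_j(0)/\eta$, with $w_1(0),\dots,w_k(0)$ independent and uniform on the unit sphere.
>
> For each of $T$ rounds:
> 1. Send $(v_1,\dots,v_k,a)$ to $N$ new independent clients.
> 2. Each client takes one SGD step on each of its $I$ samples, using the loss $\frac12(y-f(x))^2$ and learning rate $\eta$ for all parameters.
> 3. Replace the parameters by the average of the $N$ results.

The large initial norm makes the directions $w_j$ move more slowly than $a$. For a sufficiently large absolute constant $C_0$, we work in the regime

$$
\log d\le\gamma\le d,\qquad b:=2\gamma^2s^2=B\log d,\qquad B\ge C_0\,(k^2+k/\Delta^2), \tag{1}
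$$

and choose

$$
\eta=d^{-\nu},\qquad \nu\ge C_0B,\qquad N\ge\eta^{-9},\qquad T=\lceil d^B\eta^{-4}\rceil . \tag{2}
$$

The quantities $\sigma,k,\Delta,\kappa,M,I,B,\nu$ are fixed, and $d$ is sufficiently large in terms of them. Constants $C$ and those in $O(\cdot)$ may depend on them.

We write $O^*(x)$ for a quantity of norm at most $d^{cB}x$, where $c$ is an absolute constant independent of $C_0$. Thus every $O^*(\eta^{1/8})$ term below is at most $d^{-B}$. A term is *negligible* if it is $O(e^{-\gamma^2/C})$. Such a term is smaller than any fixed power of $\eta$.

Finally, put $\Lambda=(k+2)\log d$. By (1),

$$
b\ge200k\Lambda,\qquad b\ge7500\,\Lambda/\Delta^2. \tag{3}
$$

## 4 Theoretical Analysis

### 4.1 Dynamics of the Two Layers

Let $r=f^*-f$ be the residual at the start of a round. For two inputs $x,x'$ of the same client, define

$$
\mathcal K_r(w)=\mathbb E\big[r(x)r(x')\phi_w(x)\phi_w(x')\big]=\mathbb E_\mu\Big[\big(\mathbb E[r\phi_w\mid\mu]\big)^2\Big].
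$$

A superscript $+$ denotes the value after the round. Set $\iota=I(I-1)/4$.

**Lemma 1.** *With probability at least $1-1/d$, the following holds in each of the $T$ rounds, as long as $\|a\|_\infty\le2$:*

$$
a_j^+=a_j+\eta I\langle r,\phi_{w_j}\rangle+O^*(\eta^2),\qquad w_j^+=w_j+\eta^3G_j,
$$

$$
G_j=Ia_j\nabla\langle r,\phi_w\rangle+\iota\eta\,\nabla\mathcal K_r(w)+O^*(\eta|a_j|+\eta^2). \tag{4}
$$

*The gradients are taken at $w=w_j$ with $r$ held fixed.*

The first term of (4) is the usual gradient step, and the second is the client drift. A student far from every teacher neuron has almost no correlation with $r$ on the pooled data. On a single cluster it has a correlation whose sign varies with the cluster. The local second layer adapts to that sign, so the correlation is squared before it is averaged.

To describe the resulting force, define for $\emptyset\ne S\subseteq[k]$ and $\|\xi\|\le b$

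$$
H_S(\xi)=\sum_{l\in S}a_l^{*2}\cosh(u_l^\top\xi),\qquad
X_S(\xi)=\Big(\mathbf I-\frac{\xi\xi^\top}{b^2}\Big)\sum_{l\in S}a_l^{*2}\sinh(u_l^\top\xi)\,u_l .
$$

Call the initialization *typical* if $\|\mathbf P_Uw_j(0)\|\le1/b$ for all $j$ and $|w_i(0)^\top w_j(0)|\le1/b$ for $i\ne j$. Let $\Pi_{jl}$ be the plane spanned by $u_l$ and $(\mathbf I-\mathbf P_U)w_j(0)$. A student neuron $j$ may be designated as

- *free*, if $\|w_j-w_j(0)\|\le1/3$;
- *approaching* $u_l$, if $u_l^\top w_j\ge1/8$ and $\mathrm{dist}(w_j,\Pi_{jl})\le\Delta/40$;
- *locked* to $u_l$, if $\|w_j-u_l\|\le2\sqrt\eta$.

A state is *regular* if every student has one designation, no teacher neuron is used twice, and at most one student is approaching.

**Lemma 2.** *Assume a typical initialization and the event of Lemma 1, and suppose all states so far are regular. Let $S$ index the teacher neurons with no locked student, and let $\delta=4|c_1|^4\iota\,\eta^4b^2e^{-b}$. Then $\|a\|_\infty\le2$, and the following hold.*

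*(a) If no student is approaching, then for each free student, $\xi=bw_j$ satisfies*
$$\xi^+=\xi+\delta\,[X_S(\xi)+O(e^{-b/2})].$$

*(b) Suppose a free student has inner product at most $1/30$ in absolute value with every other student and teacher direction. Then $b\|w_j^+-w_j\|\le C\delta d^2e^{b/30}$.*

*(c) Suppose student $j$ is approaching or locked to $u_l$, and $D=\|w_j-u_l\|\ge\sqrt\eta$. Then*
$$w_j^+=w_j+h(\mathbf P_{w_j}^\perp u_l+\mathbf e),\qquad \|\mathbf e\|\le d^{-1/2}D,\qquad \frac{\delta e^{b/8}}{Cb}\le h\le1 .$$

*(d) If student $j$ is locked to $u_l$, then $a_j=a_l^*+O^*(\eta)$.*

Lemmas 1 and 2 are proved in Appendix B.

### 4.2 Self-assignment of Neurons

Lemma 2(a) suggests the following *limiting system*, which depends only on the initialization. It starts with particles $\xi_j=bw_j(0)$ and $S=[k]$, and runs in $k$ stages.

In each stage, all remaining particles follow $\dot\xi=X_S(\xi)$. Each particle carries a *clock* that advances at rate $H_S(\xi)$. The first particle whose clock advances by $b/4$ within the stage *fires*. It claims the $l\in S$ that maximizes $|u_l^\top\xi|$, and we orient $u_l$ so that $u_l^\top\xi\ge0$. The particle is removed, $l$ is deleted from $S$, and the next stage begins. Ties are broken by index.

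As a function of its clock $\tau$, a particle follows $\xi'=Y_S(\xi)$, where $Y_S=X_S/H_S$. Define

$$
\bar u_S(\xi)=\frac1{H_S(\xi)}\sum_{l\in S}a_l^{*2}\sinh(u_l^\top\xi)\,u_l,\qquad \omega_S=1-\|\bar u_S\|^2 .
$$

The vector $\bar u_S$ is a weighted average of the unit vectors $\pm u_l$. Hence $\omega_S\in[0,1]$ measures how undecided the particle is among them.

**Theorem 1 (Self-assignment).** *With probability at least $1-(2k^2+1)/d$, the initialization is typical and every stage of the limiting system has the following properties.*

*(i) Each particle that survives the stage has accumulated a total clock of at most $\Lambda$ since initialization.*

*(ii) The firing particle satisfies $\int_0^{b/4}\omega_S(\xi(\tau))\,d\tau\le\Lambda$ during the stage.*

*(iii) At firing, $w=\xi/b$ and the claimed neuron satisfy $u_l^\top w\ge1/6$ and $\mathrm{dist}(w,\Pi_{jl})\le\Delta/50$.*

**Proof sketch.** Inside $U$, and away from the teacher neurons, the divergence of $X_S$ is at least $H_S/2$. Volume therefore grows exponentially in the clock. Since the total volume is bounded, few initial points can have a large clock at a prescribed time without having fired. We apply this at the firing times of the other particles to obtain (i). The divergence of $Y_S$ is comparable to $\omega_S$, so the same argument gives (ii). A particle that is rarely undecided moves almost straight toward one teacher neuron, which gives (iii). The details are in Appendix C.

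### 4.3 Convergence to the Global Minimum

**Theorem 2 (Global convergence at exact width).** *Let Assumptions 1–3 and (1)–(2) hold, and let $d\ge d_0(\sigma,k,\Delta,\kappa,M,I,B,\nu)$. With probability at least $1-(2k^2+2)/d$, there is a permutation $\pi$ such that the output of Algorithm 1 satisfies*

$$
\|w_j-u_{\pi(j)}\|\le2\sqrt\eta,\qquad |a_j-a^*_{\pi(j)}|\le\sqrt\eta\quad(j\in[k]),\qquad L\le\sqrt\eta .
$$

Take $B$ and $N$ as small as allowed. Then a loss of $d^{-\alpha}$ is reached with $d^{O(k^2+k/\Delta^2+\alpha)}$ samples and operations. The theorem allows $I=2$, so no client has enough data to learn on its own. It also allows arbitrarily large $N$, so the mechanism does not rely on gradient noise.

Two lemmas transfer Theorem 1 to the algorithm. For a path parametrized by its clock, let $t(\tau)=\int_0^\tau H_S(\xi(\tau'))^{-1}d\tau'$ be the elapsed time.

**Lemma 3 (Stability).** *Let $\xi'=Y_S(\xi)$ on $[0,\tau_1]$, with $\tau_1\le b/4$ and $\int_0^{\tau_1}\omega_S(\xi)\,d\tau\le\Lambda+1$. Let $\epsilon\le e^{-b/40}$, and let $\tilde\xi$ satisfy $\|\tilde\xi(0)-\xi(0)\|\le\epsilon$ and $\|\tilde\xi'-Y_S(\tilde\xi)\|\le\epsilon$. Suppose both paths lie in the ball of radius $b$. Then, on their common domain,*

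$$
\|\tilde\xi(\tau)-\xi(\tau)\|\le e^{2\Lambda}\epsilon,\qquad |\tilde t(\tau)-t(\tau)|\le e^{2\Lambda}\epsilon .
$$

**Lemma 4 (Capture).** *Under the hypotheses of Lemma 2, a locked student is still locked after the round. Suppose further that student $j$ is approaching $u_l$, with $u_l^\top w_j\ge1/7$ and $\mathrm{dist}(w_j,\Pi_{jl})\le\Delta/45$. Suppose also that every free student is within $2\Lambda/b$ of its initial direction. Then $j$ locks within $e^{-b/10}/\delta$ rounds. Until then the state remains regular, and $bw_i$ moves by at most $e^{-b/20}$ for each free student $i$.*

These lemmas and Theorem 2 are proved in Appendix D.

## 5 Comparison with Minibatch SGD and Homogeneous Clients

Minibatch SGD evaluates all $NI$ gradients of a round at the global parameters and takes one step along their average.

**Proposition 1.** *Run minibatch SGD with the initialization, clients and number of rounds of Theorem 2, and any learning rate $\eta'\in(0,1]$. With probability at least $1-2/d$, all iterates satisfy $\|w_j-w_j(0)\|=o(1)$ and $L\ge\frac12\|a^*\|^2-o(1)$.*

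For homogeneous clients we use the following special case of the hardness of continuous LWE.

**Fact (Bruna, Regev, Song and Tang [4]).** *Let $u$ be uniform on the sphere and $\gamma=13\sqrt d$. Consider i.i.d. samples $(x,\theta)$ with $x\sim\mathcal N(0,\mathbf I)$ and $\theta=\gamma u^\top x+z \bmod 2\pi$, where $z\sim\mathcal N(0,1)$. Suppose a polynomial-time algorithm distinguishes them, with constant advantage, from samples in which $\theta$ is uniform and independent of $x$. Then worst-case GapSVP and SIVP in dimension $d$ have polynomial-time quantum algorithms with approximation factor $\widetilde O(d)$.*

**Corollary 1.** *Let $k=1$, $\sigma=\sqrt2\cos$, $\gamma=13\sqrt d$ and $y=\sqrt2\cos(\gamma u^\top x+z)$ with $z\sim\mathcal N(0,1)$.*

*(a) With heterogeneous clients as in (1), Algorithm 1 reaches $L\le1/d$ in polynomial time, with probability $1-O(1/d)$.*

*(b) With homogeneous clients, no polynomial-time algorithm outputs an efficiently computable predictor with $L\le0.1$ with probability at least $2/3$ for every $u$, unless the quantum algorithms in the Fact exist.*

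The law of a single example $(x,y)$ is the same in both parts. The reduction for (b) is due to Song, Zadik and Bruna [23]. The proofs are in Appendix E.

## 6 Conclusion

We proved that local SGD learns two-layer periodic networks at exact width, for arbitrary separated teacher directions, from clients that hold two samples each. Client drift supplies the signal that the pooled gradient lacks, and volume expansion assigns the students to distinct teacher neurons. It remains open whether the exponent can be made independent of $k$, and whether a similar mechanism exists for ReLU networks.

# Appendix

## A Preliminaries

For unit vectors $p,q,w$, let $K(p,q;w)=\mathbb E[\phi_p(x)\phi_q(x')\phi_w(x)\phi_w(x')]$, where $x,x'$ belong to one client. Define

$$
\chi(m)=\sum_{n\neq0}|c_n|^2e^{-n^2\gamma^2(1-m)},\qquad
\psi(m)=4\sum_{n,n'\ge1}|c_nc_{n'}|^2e^{-b(n^2+n'^2)/2}\cosh(bnn'm).
$$

**Lemma 5.** *Let $m=p^\top w$ and $\varrho=e^{-\gamma^2(1-m)}$. All gradients are in $w$.*

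*(a) If $|m|\le1-\Delta^2/50$, then $\langle\phi_p,\phi_w\rangle$ and its gradient are negligible. If $m\ge0$, they equal $\chi(m)$ and $\chi'(m)\mathbf P_w^\perp p$ up to negligible terms.*

*(b) In all cases, $\|\nabla K(p,q;w)\|\le C\gamma^2\exp\big(-b+\frac b2(|p^\top w|+|q^\top w|)\big)$.*

*(c) If $\|\mathbf P_Uw\|\le1/2$, then $\nabla K(u_l,u_{l'};w)=\mathbb 1\{l=l'\}\,\psi'(u_l^\top w)\mathbf P_w^\perp u_l$ up to a negligible term.*

*(d) If $m\ge0$, then $\nabla K(p,p;w)=\psi'(m)\mathbf P_w^\perp p+O^*(\varrho^{1/4})$.*

*(e) For $m\ge0$, $\psi'(m)\ge4|c_1|^4be^{-b}\sinh(bm)$. For $|m|\le1/2$, $\psi'(m)=4|c_1|^4be^{-b}[\sinh(bm)+O(e^{-b/2})]$.*

*Proof.* For nonzero integers $n,n'$,

$$
\|np+n'w\|^2\ge(|n|-|n'|)^2+2|nn'|(1-|p^\top w|). \tag{A.1}
$$

We have $\langle\phi_p,\phi_w\rangle=\sum c_nc_{n'}e^{-\gamma^2\|np+n'w\|^2/2}$. Here and in (A.2), differentiation multiplies a term by at most $C\gamma^2$ times the product of its squared indices. This is summable by Assumption 1. The first claim of (a) now follows from (A.1). If $m\ge0$, all terms with $n'\ne-n$ have $\|np+n'w\|\ge1$, and the remaining terms sum to $\chi(m)$.

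Put $A=n_1p+n_2w$ and $A'=n_3q+n_4w$, and let $\Gamma=\gamma^2(1-s^2)\ge\gamma^2/2$. The Gaussian characteristic function gives

$$
K(p,q;w)=\sum_{n_1,\dots,n_4}c_{n_1}c_{n_2}c_{n_3}c_{n_4}\exp\Big(-\frac\Gamma2\|A+A'\|^2-\frac b4\|A\|^2-\frac b4\|A'\|^2\Big). \tag{A.2}
$$

Applying (A.1) to $A$ and $A'$ proves (b).

Call a term *diagonal* if $p=q$, $n_3=-n_1$ and $n_4=-n_2$. The diagonal terms sum to $\psi(m)$.

In (c), every other term has $\|A+A'\|\ge\Delta/2$. Indeed, if $n_2+n_4\ne0$, then $\|A+A'\|\ge\mathrm{dist}(w,U)\ge1/2$. Otherwise $A+A'=n_1u_l+n_3u_{l'}$, which has norm at least $\Delta$.

In (d), a non-diagonal term has $A+A'=np+n'w$ with integers $(n,n')\ne(0,0)$. Hence $\|A+A'\|^2\ge1-m^2\ge1-m$, and its exponential factor is at most $\varrho^{1/4}$.

For (e), all terms of $\psi'$ are nonnegative when $m\ge0$. If $|m|\le1/2$ and $(n,n')\ne(1,1)$, then $(n^2+n'^2)/2-nn'|m|\ge3/2$. ∎

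**Lemma 6.** *Assume a typical initialization and a regular state.*

*(a) A free student satisfies $\|\mathbf P_Uw_j\|\le1/2$.*

*(b) A student approaching $u_l$ satisfies $|u_{l'}^\top w_j|\le u_l^\top w_j-\Delta^2/40$ for $l'\ne l$.*

*(c) Any two of the $2k$ student and teacher directions have inner product at most $1-\Delta^2/50$ in absolute value, except for a student and its own teacher neuron.*

*Proof.* Part (a) is immediate. For (b), let $m=u_l^\top w_j$ and $\rho=\|\mathbf P^\perp_{u_l}u_{l'}\|\ge\Delta$. The vector $\mathbf P^\perp_{u_l}u_{l'}$ is orthogonal to $\Pi_{jl}$, so

$$
|u_{l'}^\top w_j|\le m\sqrt{1-\rho^2}+\frac{\rho\Delta}{40}\le m-\frac{\rho^2}{16}+\frac{\rho^2}{40}\le m-\frac{\Delta^2}{40}.
$$

For (c), typicality implies that $w_i(0)$ has projection at most $3/b$ on $\Pi_{jl}$ when $i\neq j$. Thus every inner product involving a free student is at most $2/3+o(1)$ in absolute value. The other pairs are covered by (b) and Assumption 2, up to an error of $4\sqrt\eta$ from locked students. ∎

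## B Dynamics of the Two Layers

### B.1 Proof of Lemma 1

Consider a round with $\|a\|_\infty\le2$ and $1/2\le\eta\|v_j\|\le2$. For one client, put

$$
Z=\gamma\Big(1+\sum_i\|x_i\|\Big),\qquad r_i=y_i-f(x_i),\qquad g_j(x)=\nabla\phi_w(x)\big|_{w=w_j}.
$$

The activation and the labels are bounded, so the local output weights and residuals remain $O(1)$ during the $I$ steps. Each step changes $v_j$ by a vector of norm $O(\eta^2Z)$ that is orthogonal to its current local value. Hence the local norms do not decrease, and the local directions stay within $O(\eta^3Z)$ of $w_j$.

Since $\sigma'$ and $\sigma''$ are bounded, this movement changes the features by $O(\eta^3Z^2)$ and their gradients by $O(\eta^3Z^3)$. It changes $1/\|v_j\|$ by a relative amount $O(\eta^3Z)$. Just before step $i$, the local residual is therefore $r_i+O(\eta Z^2)$, and the local output weight is

$$
a_j+\eta\sum_{i'<i}r_{i'}\phi_{w_j}(x_{i'})+O(\eta^2Z^2).
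$$

So the client changes $a_j$ by $\eta\sum_ir_i\phi_{w_j}(x_i)+O(\eta^2Z^2)$, and it changes $v_j$ by

$$
\frac{\eta}{\|v_j\|}\Big[a_j\sum_ir_ig_j(x_i)+\eta\sum_{i'<i}r_{i'}r_i\,\phi_{w_j}(x_{i'})g_j(x_i)+O\big((\eta|a_j|+\eta^2)Z^3\big)\Big].
$$

The labels are conditionally independent and the inputs are exchangeable. The three sums in these displacements therefore have means $I\langle r,\phi_{w_j}\rangle$, $I\nabla\langle r,\phi_w\rangle$ and $\frac12\binom I2\nabla\mathcal K_r(w)$.

These sums and $Z^3$ have second moments $O^*(1)$. By Chebyshev's inequality, conditionally on the past, their client averages are within $\eta^2$ of their means except with probability $O^*(\eta^{-4}/N)$. A union bound over the $T$ rounds gives failure probability $O^*(\eta)\le1/d$.

On this event, orthogonality of the local steps shows that $\|v_j\|^2$ changes by $O^*(\eta^4)$ per round. This is a relative change of $O^*(\eta^6)$. By induction, $\eta\|v_j\|=1+O^*(\eta^2)$ throughout the $T$ rounds. Finally,

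$$
w_j^+=w_j+\frac{v_j^+-v_j}{\|v_j\|}+O^*(\eta^6),
$$

which gives (4). ∎

### B.2 Proof of Lemma 2

**The second layer.** Put $\bar a_j=\langle f^*,\phi_{w_j}\rangle$. By Lemmas 5(a) and 6(c), $\langle r,\phi_{w_j}\rangle=\bar a_j-a_j$ up to a negligible term. Also $\bar a_j^+-\bar a_j=O^*(\eta^3)$. Hence

$$
a_j^+-\bar a_j^+=(1-\eta I)(a_j-\bar a_j)+O^*(\eta^2).
$$

Initially $a_j-\bar a_j$ is negligible. By induction,

$$
a_j=\begin{cases}O^*(\eta)&\text{if } j\text{ is free},\\ a_l^*\chi(u_l^\top w_j)+O^*(\eta)&\text{if } j\text{ is approaching or locked to }u_l.\end{cases} \tag{B.1}
$$

In particular $\|a\|_\infty\le2$, so Lemma 1 continues to apply. Since $\chi(1)=1$, part (d) follows.

Write $r_S=\sum_{l\in S}a_l^*\phi_{u_l}$. If no student is approaching, then (B.1) gives

$$
\|r-r_S\|_{L^2}=O^*(\sqrt\eta). \tag{B.2}
$$

If student $j$ is approaching, the bound becomes $O^*(\sqrt\eta+|a_j|)$. In both cases, Cauchy–Schwarz gives $\nabla\mathcal K_r-\nabla\mathcal K_{r_S}=O^*(\|r-r_S\|_{L^2})$.

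**Part (a).** For a free student, the first term of (4) is negligible. By (B.1), (B.2) and Lemma 5(c),

$$
G_j=\iota\eta\sum_{l\in S}a_l^{*2}\psi'(u_l^\top w_j)\,\mathbf P_{w_j}^\perp u_l+O^*(\eta^{3/2}).
$$

Multiply by $b\eta^3$ and apply Lemma 5(e).

**Part (b).** Removing $a_j\phi_{w_j}$ from $r$ changes (4) by $O^*(\eta^2)$. Lemma 5(b), applied to all remaining pairs of directions, gives $\|G_j\|\le C\eta d^2e^{-b+b/30}$. Multiply by $b\eta^3$.

**Part (c).** Let $m=u_l^\top w_j\ge1/8$ and $\varrho=e^{-\gamma^2(1-m)}$. Write $G_j=\lambda(\mathbf P_{w_j}^\perp u_l+\mathbf e)$, where

$$
\lambda=a_l^{*2}\big[I\chi(m)\chi'(m)+\iota\eta\,\psi'(m)\big].
$$

The first harmonic and Lemma 5(e) give

$$
C\lambda\ge\varrho^2+\eta b\,e^{-b+bm}. \tag{B.3}
$$

Since also $\lambda=O^*(1)$, the number $h=\eta^3\lambda$ satisfies the stated bounds.

Suppose first that $D\le1/d$, which includes every locked student. Then $\varrho=e^{-\gamma^2D^2/2}\ge e^{-1/2}$. By (4) and (B.1), $\lambda\mathbf e=O^*(\eta)$. Hence $\mathbf e=O^*(\sqrt\eta)D$, which suffices.

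Suppose now that $D>1/d$, so $j$ is the unique approaching student. Expand $\mathcal K_{r_S}$ over pairs of teacher neurons. Use Lemma 5(d) for the pair $(l,l)$, and Lemmas 5(b) and 6(b) for the other pairs. Since $\chi(m)$ and $\chi'(m)$ are $O^*(\varrho)$, we obtain

$$
\lambda\|\mathbf e\|\le C\eta d^2e^{-b+bm-b\Delta^2/80}+O^*(\eta\varrho^{1/4}+\eta^{3/2}).
$$

By (3) and (B.3), the first term is at most $\lambda d^{-2}$. Inequality (B.3) also gives $C\lambda\ge\eta e^{-b}$ and, by weighted AM–GM, $C\lambda\ge\varrho^{1/4}(\eta e^{-b})^{7/8}$. So the second term is $O^*(\eta^{1/8})\lambda$. Thus $\|\mathbf e\|\le2d^{-2}\le d^{-1/2}D$. ∎

## C Self-assignment of Neurons

### C.1 Properties of the flow

We drop the subscript $S$. Give the vector $\pm u_l$, for $l\in S$, the probability $a_l^{*2}e^{\pm u_l^\top\xi}/(2H)$. The mean of this distribution is $\bar u$, which is the Euclidean gradient of $\log H$. Its covariance $\Sigma$ is the Jacobian of $\bar u$, and $\operatorname{tr}\Sigma=\omega$.

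Since $Y=(\mathbf I-\xi\xi^\top/b^2)\bar u$, its Jacobian is

$$
\partial Y=\Big(\mathbf I-\frac{\xi\xi^\top}{b^2}\Big)\Sigma-\frac{(\xi^\top\bar u)\mathbf I+\xi\bar u^\top}{b^2}.
$$

On the ball of radius $b$ we therefore have

$$
\|Y\|\le1,\qquad\|\partial Y\|\le\omega+2/b,\qquad \kappa^{-2}\le H(\xi)\le k\exp\big(\max_{l\in S}|u_l^\top\xi|\big). \tag{C.1}
$$

A particle stays in the span of $U$ and its initial position. Its projection $\zeta=\mathbf P_U\xi$ obeys the same differential equation inside $U$ and has the same clock. Where $\|\zeta\|\le b/2$, the divergences inside $U$ satisfy

$$
\operatorname{div}Y\ge\frac34\,\omega-\frac{k+1}b, \tag{C.2}
$$

$$
\operatorname{div}X=H\,(\operatorname{div}Y+\bar u^\top Y)\ge H\Big(\frac34\omega+\frac34\|\bar u\|^2-\frac{k+1}b\Big)\ge\frac H2. \tag{C.3}
$$

### C.2 Proof of Theorem 1

By concentration on the sphere, the initialization is typical with probability at least $1-1/d$.

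Let $n=\dim U\le k$. The density of $\mathbf P_Uw_j(0)$ is at most $d^{n/2}$, so that of $\zeta_j(0)$ is at most $d^{n/2}b^{-n}$. The ball of radius $b/2$ in $U$ has volume at most $b^n$. Suppose an injective smooth map sends a set $\mathcal A\subseteq U$ into this ball and has Jacobian determinant at least $e^{\Lambda/2}$ on $\mathcal A$. Then the change-of-variables formula gives

$$
\mathbb P(\zeta_j(0)\in\mathcal A)\le d^{k/2}e^{-\Lambda/2}=1/d. \tag{C.4}
$$

Fix $j$ and condition on the other initial directions. Run the limiting system without particle $j$. This determines firing times $t_0=0,t_1,\dots,t_{k-1}$ and the successive sets $S$, none of which depends on $\zeta_j(0)$. The full system follows the same schedule until $j$ fires.

Suppose the initialization is typical and the first failure of (i) or (ii) involves particle $j$ in stage $i$. Its total clock is at most $\Lambda$ at the start of that stage, and it advances by at most $b/4$ during the stage. By (C.1), its whole path so far satisfies

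$$
\|\zeta\|\le1+\Lambda+b/4\le b/2.
$$

**Failure of (i).** Consider the flow map from time $0$ to the fixed time $t_i$. It is injective. By Liouville's formula and (C.3), its Jacobian determinant is at least the exponential of half the total clock, which exceeds $e^{\Lambda/2}$. By (C.4), this failure has probability at most $1/d$.

**Failure of (ii).** Compose the flow map up to $t_{i-1}$ with the flow of $Y_S$ for clock $b/4$. The first map has determinant at least $1$. By (C.2), the second has determinant at least $e^{3\Lambda/4-(k+1)/4}\ge e^{\Lambda/2}$. Again (C.4) bounds the probability by $1/d$.

A union bound over $i$ and $j$ proves (i) and (ii).

**Proof of (iii).** Along the firing path, let $z=\zeta/b$, so that $\|z\|\le1/2$. Differentiating with respect to the clock gives

$$
(\log H)'=\bar u^\top Y\ge(1-\|z\|^2)(1-\omega),\qquad \|\zeta\|'\le1-\|z\|^2 .
$$

Hence $(\log H)'\ge\frac34(1-\omega)$ and $(\|\zeta\|-\log H)'\le\omega$. Let $m=u_l^\top z$ at firing. We integrate both inequalities, using (ii), (C.1), and $\|\zeta\|\le1+\Lambda$ at the start of the stage:

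$$
bm\ge\tfrac34\big(\tfrac b4-\Lambda\big)-\log(k\kappa^2),\qquad b\|z\|-bm\le2\Lambda+1+\log(k\kappa^2)\le3\Lambda .
$$

By (3), the first inequality gives $m\ge1/6$. Since $\|z\|+m\le1$, the second gives

$$
\mathrm{dist}(w,\Pi_{jl})^2=\|z\|^2-m^2\le3\Lambda/b\le(\Delta/50)^2. \qquad ∎
$$

## D Convergence to the Global Minimum

### D.1 Proof of Lemma 3

The function $\omega=1-\|\bar u\|^2$ is $2$-Lipschitz, because $\|\Sigma\|\le1$. As long as $\|\tilde\xi-\xi\|\le1/b$, (C.1) gives

$$
\|Y(\tilde\xi)-Y(\xi)\|\le(\omega(\xi)+4/b)\,\|\tilde\xi-\xi\|.
$$

Grönwall's inequality then yields $\|\tilde\xi-\xi\|\le e^{\Lambda+2}(1+b)\epsilon$. By (3) this is less than $1/b$, so the bound holds throughout.

The function $1/H$ is $\kappa^2$-Lipschitz, so $|\tilde t-t|\le\kappa^2b\,e^{\Lambda+2}(1+b)\epsilon$. Both bounds are at most $e^{2\Lambda}\epsilon$ for large $d$. ∎

### D.2 Proof of Lemma 4

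Write $w=w_j$, $u=u_l$ and $D=\|w-u\|$. Since $u^\top w\ge0$, we have $\|\mathbf P_w^\perp u\|^2\ge D^2/2$. For $h\le1$,

$$
\|w+h\mathbf P_w^\perp u-u\|^2=D^2-(2h-h^2)\|\mathbf P_w^\perp u\|^2\le(1-h/2)D^2.
$$

Lemma 2(c) therefore gives

$$
D^+\le(1-h/5)D\qquad\text{whenever } D\ge\sqrt\eta. \tag{D.1}
$$

One round moves $w$ by only $O^*(\eta^3)$, so a locked student stays locked.

For the approaching student, $w^+=(1-hu^\top w)w+hu+h\mathbf e$. Its distance to $\Pi_{jl}$ thus grows by at most

$$
h\|\mathbf e\|\le5d^{-1/2}(D-D^+)
$$

per round, and by at most $10d^{-1/2}$ in total. Also $u^\top w$ increases. So the student remains approaching until it locks. By (D.1), this takes at most $Cb\log(1/\eta)\,e^{-b/8}/\delta\le e^{-b/10}/\delta$ rounds.

While the free students remain within $3\Lambda/b$ of their initial directions, the inner products in Lemma 2(b) are at most $1/40+7\Lambda/b\le1/30$. Over these rounds each $bw_i$ then moves by at most

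$$
Cd^2e^{b/30-b/10}\le e^{-b/20}.
$$

By induction on the rounds, they do remain within $3\Lambda/b$, and the state stays regular. ∎

### D.3 Proof of Theorem 2

Work on the events of Lemma 1 and Theorem 1. Put $\epsilon_i=e^{5\Lambda(i-1)-b/20}$. By (3), $e^{5\Lambda}\epsilon_i\le e^{-b/40}$ for $i\le k$.

We show by induction on $i=1,\dots,k+1$ that the algorithm passes through regular states to a round with the following two properties.

- Each student whose particle fired in the first $i-1$ stages is locked to the neuron it claimed.
- For every other student, $bw_j$ is within $\epsilon_i$ of the position of its particle at the start of stage $i$.

This holds for $i=1$ at initialization. Assume it for some $i\le k$, and write $\epsilon=\epsilon_i$. Suppose stage $i$ of the limiting system lasts for time $\Theta$, and particle $j$ fires and claims $u_l$.

**Step 1: the free students follow the flow.** Assign time $\delta$ to each round, starting from time $0$. For each free student $j'$, interpolate $\tilde\xi_{j'}=bw_{j'}$ linearly. By Lemma 2(a), these paths solve $\dot\xi=X_S(\xi)$ up to an error $O(e^{-b/2})$. The interpolation contributes only $O^*(\eta^3)$ to this error.

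Give each path its own clock, starting from $0$. Since $H_S\ge\kappa^{-2}$, we have $\|\tilde\xi_{j'}'-Y_S(\tilde\xi_{j'})\|\le\epsilon$ in that clock.

Let $\tilde\Theta$ be the first time one of these clocks reaches $b/4$. Through the end of the round containing $\tilde\Theta$,

$$
\|w_{j'}-w_{j'}(0)\|\le(\Lambda+b/4+1)/b<1/3.
$$

So these students remain free. Locked students remain locked by Lemma 4. The states are therefore regular, and Lemma 2(a) applies throughout.

**Step 2: the correct student fires.** By Theorem 1(ii), Lemma 3 applies to $j$. It gives $\tilde\Theta\le\Theta+e^{2\Lambda}\epsilon$.

Consider another free student $j'$. Let $\tau_{j'}\le\Lambda$ be the amount by which its particle's clock advances in the stage. Continue that particle under $Y_S$ up to clock $\tau_{j'}+1$. Lemma 3 applies on this interval, because $\omega\le1$. By Theorem 1(i), $\|\zeta\|\le\Lambda+2$ there, so (C.1) gives

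$$
|t_{j'}(\tau)-\Theta|\ge\frac{|\tau-\tau_{j'}|}{ke^{\Lambda+2}},\qquad 0\le\tau\le\tau_{j'}+1. \tag{D.2}
$$

If the student's clock reached $\tau_{j'}+1$ by time $\tilde\Theta$, we would have

$$
\tilde\Theta\ge\Theta+k^{-1}e^{-\Lambda-2}-e^{2\Lambda}\epsilon>\Theta+e^{2\Lambda}\epsilon,
$$

a contradiction. So it is the clock of $j$ that reaches $b/4$, and $|\tilde\Theta-\Theta|\le e^{2\Lambda}\epsilon$.

By Lemma 3 and (D.2), the clock of $j'$ at time $\tilde\Theta$ is within $2ke^{3\Lambda+2}\epsilon$ of $\tau_{j'}$. Since $\|Y_S\|\le1$, at the end of that round every $\tilde\xi_{j'}$, including $\tilde\xi_j$, is within $e^{4\Lambda}\epsilon$ of its particle's position at the end of the stage.

**Step 3: capture.** Designate $j$ as approaching $u_l$. Step 2 and Theorem 1(i) and (iii) verify the hypotheses of Lemma 4. Hence $j$ locks to $u_l$. The errors of the remaining students are then at most

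$$
e^{4\Lambda}\epsilon+e^{-b/20}\le\epsilon_{i+1}.
$$

This completes the induction.

**Step 4: conclusion.** Since $H_S\ge\kappa^{-2}$, each stage takes time at most $\kappa^2b/4+1$. All $k$ stages take $O(b/\delta)=O(d^B\eta^{-4}/b)$ rounds, which is less than $T$.

By Lemma 4, all students then remain locked to distinct teacher neurons through round $T$. Lemma 2(d) bounds the errors in the output weights by $O^*(\eta)\le\sqrt\eta$. Finally, (B.2) with $S=\emptyset$ gives $L=O^*(\eta)\le\sqrt\eta$. ∎

## E Proofs for Section 5

### E.1 Proof of Proposition 1

Assume a typical initialization. Suppose all students are free and $\|a\|_\infty\le2$. By Lemmas 5(a) and 6(c), both $\langle r,\phi_{w_j}\rangle+a_j$ and $\nabla\langle r,\phi_w\rangle|_{w_j}$ are negligible.

As in Appendix B.1, the corresponding sampling errors are at most $\eta^2$ in all $T$ rounds, with probability at least $1-1/d$. Then

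$$
|a_j^+|\le(1-\eta')|a_j|+2\eta'\eta^2,
$$

so $|a_j|\le2\eta^2$. The update of $v_j$ is orthogonal to $v_j$, so $\|v_j\|\ge1/\eta$ and

$$
\|w_j^+-w_j\|\le\eta'\|v_j\|^{-2}|a_j|\cdot2\eta^2\le4\eta^6.
$$

The total displacement is at most $4T\eta^6=o(1)$, which closes the induction. Therefore $L=\frac12\|f^*\|_{L^2}^2+o(1)=\frac12\|a^*\|^2+o(1)$. ∎

### E.2 Proof of Corollary 1

We have $\mathbb E[y\mid x]=e^{-1/2}\phi_u(x)$. So Assumptions 1 and 2 hold with $\Delta=1$ and $\kappa=M=2$, and (a) follows from Theorem 2.

For (b), homogeneous clients supply i.i.d. examples. Given samples $(x,\theta)$ as in the Fact, run the supposed learner on $(x,\sqrt2\cos\theta)$. Clip its predictor $\hat f$ to $[-2,2]$, which does not increase $L$.

In the planted case, $\mathbb Ey^2=1+o(1)$ and $\|f^*\|_{L^2}^2\ge e^{-1}$. So with probability at least $2/3$,

$$
\mathbb E(\hat f(x)-y)^2=\mathbb Ey^2-\|f^*\|_{L^2}^2+2L\le0.85 .
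$$

In the null case, $y$ is independent of $x$ with mean $0$ and variance $1$, so this error is at least $1$. Estimating the error on fresh samples distinguishes the two cases with constant advantage. ∎
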